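\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{The photon cost of private communication\\ over the pure-loss bosonic channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the pure-loss bosonic wiretap channel, each photon reaches the receiver with probability $\eta>1/2$ and otherwise goes to an eavesdropper. Wilde gave a second-order lower bound on the number of private bits that binary phase-shift keying (BPSK) can send over this channel, and asked for better bounds. We determine how far one can go. For arbitrary input states with at most $n\bar n$ photons in $n$ modes, we find the exact second-order private coding rate at every privacy error $\eps\in(0,1)$. For a fixed number of photons and $\eps<1/2$, we show that the optimum is $r\log_2n+O(1)$ bits, except possibly at the finitely many errors where the integer $r$ jumps. We locate these jumps exactly. They are given by the extremal families in Katona's intersection theorem. We also locate the jumps for coherent-state codes with a fixed bound on the energy of each codeword, and find that BPSK attains them. This last result is exact when decoding error and leakage are constrained separately, and holds up to a term quadratic in the error for the combined criterion. As the privacy error tends to zero, coherent states need more than twice as many photons as number states to send $r\log_2 n$ private bits.
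\end{abstract}

\section{Introduction}

Wyner showed that a noisy channel can carry a secret when the eavesdropper's signal is worse than the receiver's \cite{Wyn75}, and the same principle holds for quantum channels \cite{Dev05,CWY04}. Its basic optical instance is the pure-loss bosonic channel. Alice's light meets a beamsplitter of transmissivity $\eta$, Bob collects the transmitted part, and Eve collects the rest. We fix $\eta\in(1/2,1)$ throughout. With $\bar n$ photons per mode, the private capacity is \cite{WQ18}
\begin{equation}
C(\bar n)\equiv g(\eta\bar n)-g((1-\eta)\bar n),\qquad g(x)\equiv(x+1)\log_2(x+1)-x\log_2x.
\end{equation}

This formula describes a limit of many modes and many photons. To treat finite resources, Wilde proved a one-shot lower bound on the private capacity of a classical-input quantum-output (cq) wiretap channel \cite{Wil17}. He applied it to binary phase-shift keying (BPSK) over $n$ modes, and showed that
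\begin{equation}
n\left[H(\rho_B)-H(\rho_E)\right]+\sqrt{nV(\rho_B)}\,\Phi^{-1}(\eps_1)+\sqrt{nV(\rho_E)}\,\Phi^{-1}(\eps_2)+O(\log n)
\label{eq:wilde}
\end{equation}
bits can be sent with privacy error $\eps_1+\sqrt{\eps_2}$. Here $\rho_B$ and $\rho_E$ are the average single-mode outputs, $H$ and $V$ are their entropies and entropy variances, and $\Phi$ is the standard normal distribution function. He left the improvement of his bounds as an open direction. Later work replaced $\sqrt{\eps_2}$ by $\eps_2$ and sharpened the remainder \cite{CG23,Wil26a}. These are achievability results, so they do not say where the improvements must stop.

Matching converses have been harder to find. For classical wiretap channels, the second-order bounds of \cite{YSP19} meet for semi-deterministic channels but not in general. For quantum channels, the converse for the pure-loss channel in \cite{WTB17} allows public discussion and unlimited energy, and so has a larger first-order term. The ``pretty strong'' converses of \cite{MW14,Win16} were recently improved to strong converses in finite dimensions \cite{KBK26,Wil26b,BT26,CHT26}, and a strong converse is known for the unconstrained quantum capacity of the pure-loss channel \cite{Wil26c}. The closest result to ours is the determination of the second-order quantum and private capacities of the erasure channel \cite{Wil26d}. It does not settle the optical problem. Treating photons as distinguishable $n$-level particles overcounts the states, and gives the wrong answer already at first order.

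Our first result is the exact second-order rate. Let $M^*(n,N,\eps)$ be the largest number of messages that can be sent over $n$ modes with privacy error $\eps$, using arbitrary quantum states with at most $N$ photons in total. We prove that
\begin{equation}
\log_2M^*(n,\lfloor n\bar n\rfloor,\eps)=nC(\bar n)+\sqrt{nV(\bar n)}\,\Phi^{-1}(\eps)+O(\log n)
\label{eq:main}
\end{equation}
for $\eps\in(0,1/2)$, where
\begin{equation}
V(\bar n)\equiv\bar n\,\eta(1-\eta)\left[\log_2\!\left(1+\frac1{\eta\bar n}\right)+\log_2\!\left(1+\frac1{(1-\eta)\bar n}\right)\right]^2 .
\end{equation}
For $\eps\in[1/2,1)$, the same expansion holds with remainder $O(\log^3n)$. It is attained by putting all the photons in a single mode, chosen at random from a list assigned to the message. Thus the cq coding method of \cite{Wil17}, with number states in place of BPSK, is optimal to second order among all quantum codes that obey the photon budget.

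Our second result concerns a fixed number $N$ of photons in a growing number of modes, where no normal approximation applies. For an integer $r\ge1$, let $l$ be whichever of $N-1$ and $N$ has the parity of $r$, and set
\begin{equation}
\eps_{N,r}\equiv\Pr\{K_l<(l+r)/2\},\qquad K_l\sim\operatorname{Binomial}(l,\eta).
\label{eq:steps}
\end{equation}
For every $\eps\in(0,1/2)$ that is not one of these numbers, we prove that
\begin{equation}
\log_2M^*(n,N,\eps)=r^*\log_2n+O(1),
\label{eq:staircase}
\end{equation}
where $r^*$ is the largest $r$ with $\eps_{N,r}<\eps$, or zero if there is none. The number $1-\eps_{N,r}$ is familiar from Katona's intersection theorem and its weighted form \cite{Kat64,Fil17}. It is the largest probability that the set of surviving photons lies in a family of subsets of $\{1,\ldots,N\}$ any two of which share at least $r$ elements.

Our third result is the corresponding statement for coherent states with mean photon number at most $\mu$ per codeword. The photon counts $K_B$ and $K_E$ are now Poisson. We show that sending $r\log_2n$ bits requires decoding error $\Pr\{K_B<T+r\}$ and leakage $\Pr\{K_E>T\}$ for some random threshold $T$, and that BPSK approaches every such pair. So in this regime no other modulation of laser light improves on BPSK. Number states do, by a factor of more than two in photon number at small errors.

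The idea of the converse for arbitrary light is to label the photons. The input is symmetric in the labels, so a single code must work for every choice of the set $S$ of photons that Bob receives. We associate to each $S$ a vector that represents successful private communication. If $S$ and $S'$ are two choices, then $S\setminus S'$ belongs to Eve in the second and must carry no information. The whole message must therefore be supplied by the photons of $S\cap S'$. When there are too few of these, we show that the two vectors are nearly orthogonal. What remains is a problem about intersecting families, with orthogonal vectors in place of mutually exclusive events. We solve it by pairing unlucky photon counts with lucky ones, much as Katona paired the levels of the Boolean cube.

Section~\ref{sec:prelim} collects notation and three lemmas. Section~\ref{sec:light} proves one-shot bounds for arbitrary light and derives \eqref{eq:main} and \eqref{eq:staircase}. Section~\ref{sec:coherent} treats coherent states and compares the two photon costs. Section~\ref{sec:concl} lists some open questions, and two technical proofs appear in the appendices.

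\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are separable, and inner products are linear in the second argument. The marginal of a vector $w$ on a subsystem is the corresponding partial trace of $\proj w$. We write $[l]\equiv\{1,\ldots,l\}$.

\bigskip
\textbf{Photon-number sectors.} The Fock space of $n$ modes is $\bigoplus_{k\ge0}\HH_k$, where $\HH_k$ is the symmetric subspace of $(\mathbb C^n)^{\otimes k}$. Its dimension satisfies
\begin{equation}
d_k\equiv\dim\HH_k=\binom{n+k-1}{k},\qquad 1\le\frac{d_{k+1}}{d_k}=\frac{n+k}{k+1}\le n.
\label{eq:dims}
\end{equation}
We write $\Pi_k$ for the projector onto $\HH_k$ in Fock space, and $P_k$ for the projector onto $\HH_k$ in $(\mathbb C^n)^{\otimes k}$. For a unit vector $x\in\mathbb C^n$, the vector $x^{\otimes k}$ is the number state with $k$ photons in the mode $x$. Its Haar average is the state $P_k/d_k$. Tracing out all but $i$ factors of this average gives
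\begin{equation}
\Tr_{k-i}P_k=\frac{d_k}{d_i}\,P_i .
\label{eq:sym-trace}
\end{equation}

\bigskip
\textbf{The pure-loss channel.} Let $b_l(k)\equiv\binom lk\eta^k(1-\eta)^{l-k}$ be the law of $K_l$. The beamsplitter replaces each creation operator $a^\dag$ by $\sqrt\eta\,b^\dag+\sqrt{1-\eta}\,e^\dag$. It therefore maps $x^{\otimes l}$ to $\sum_k\sqrt{b_l(k)}\,x^{\otimes k}\otimes x^{\otimes(l-k)}$. Since the vectors $x^{\otimes l}$ span $\HH_l$, its action on any $\chi\in\HH_l$ is
\begin{equation}
\chi\ \longmapsto\ \bigoplus_{k=0}^l\sqrt{b_l(k)}\,\chi\ \in\ \bigoplus_{k=0}^l\HH_k^B\otimes\HH_{l-k}^E,
\label{eq:loss}
\end{equation}
where the $k$th summand uses the inclusion $\HH_l\subseteq\HH_k\otimes\HH_{l-k}$.

\bigskip
\textbf{Two elementary inequalities.} If $\chi$ is a unit vector and $\|u\|,\|u'\|\le1$, then
\begin{equation}
|\langle\chi,u\rangle|^2+|\langle\chi,u'\rangle|^2\le1+|\langle u,u'\rangle|,
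\label{eq:pair}
\end{equation}
because $\proj u+\proj{u'}$ has the same norm as the Gram matrix of $u$ and $u'$. Next, given $\beta>0$, put $\widetilde v\equiv v/\sqrt{\|v\|^2+\beta}$. The inequality $2ab\le a^2+b^2$ shows that for all vectors $\psi$ and $v$,
\begin{equation}
2\re\langle\psi,v\rangle-\|v\|^2\le\min\left\{\|\psi\|^2,\ |\langle\psi,\widetilde v\rangle|^2+\beta\right\}.
\label{eq:normalize}
\end{equation}

\bigskip
\textbf{Random codes.} We use the following standard packing and covering estimates. The first goes back to \cite{HJS96}.

\begin{lemma}\label{lem:random}
Let $\varphi_1,\ldots,\varphi_J$ be i.i.d.\ random unit vectors, and let $\bar\rho\equiv\EE\proj{\varphi_1}$.

(a) For each $i$, the square-root measurement for these vectors errs on $\varphi_i$ with expected probability at most $J\Tr\bar\rho^2$.

(b) If $\Pi$ is a projector of finite rank, then $\EE\big\|\Pi\big(\frac1J\sum_i\proj{\varphi_i}-\bar\rho\big)\big\|_1\le\sqrt{(\operatorname{rank}\Pi)/J}$.
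\end{lemma}

\begin{proof}
Let $\Gamma$ be the Gram matrix. The success probability on $\varphi_i$ is $(\sqrt\Gamma)_{ii}^2$. Since $\sqrt y\ge(3y-y^2)/2$ for $y\geq0$, the error is at most $2(1-(\sqrt\Gamma)_{ii})\le\sum_{i'\ne i}|\Gamma_{ii'}|^2$, and each term has mean $\Tr\bar\rho^2$. The operator in (b) has rank at most $\operatorname{rank}\Pi$, and its squared Hilbert--Schmidt norm has mean at most $1/J$.
\end{proof}

\textbf{The part of a vector that is hidden from Eve.} The next lemma relates hypothesis testing to max-relative entropy, in the spirit of \cite{DR09}. We need it at the level of vectors, and we obtain it by projecting onto a convex set.

\begin{lemma}\label{lem:hidden}
Let $\sigma$ be a state on $E$, let $\phi\in E\otimes F$ have norm at most one, and let $\gamma\in(0,1)$. There are a vector $w\in E\otimes F$ and a projector $G$ on $E$ such that

(a) the marginal of $w$ on $E$ is at most $\gamma^{-4}\sigma$;

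(b) $\|Pw\|^2\le\re\langle\phi,Pw\rangle$ for every projector $P$ on $F$, and in particular $\|w\|\le1$;

(c) $\|G(\phi-w)\|\le\gamma/2$ and $\Tr\{\sigma(I-G)\}\le\gamma$.
\end{lemma}

\begin{proof}
Condition (a) says that $\|(\langle e|\otimes I)w\|\le\gamma^{-2}\|\sigma^{1/2}e\|$ for all $e\in E$, so it defines a closed convex set. Let $w$ be the point of this set nearest to $\phi$, and put $u\equiv\phi-w$. Every $w'$ in the set satisfies
\begin{equation}
\re\langle u,w'\rangle\le\re\langle u,w\rangle\le\tfrac14\|u+w\|^2\le\tfrac14 .
\end{equation}
Taking $w'=(I-P)w$ in the first inequality gives (b).

Now let $u=\sum_i\lambda_i\,e_i\otimes f_i$ be a Schmidt decomposition, and let $\omega$ be the marginal of $u$ on $E$. Taking $w'=\gamma^{-2}\sum_i\sigma^{1/2}e_i\otimes f_i$ gives $\Tr\{\sqrt\omega\sqrt\sigma\}\le\gamma^2/4$. Let $G$ project onto the positive part of $\sigma-\omega$. The Powers--St{\o}rmer inequality $\|\sqrt\omega-\sqrt\sigma\|_2^2\le\|\omega-\sigma\|_1$ \cite{PS70} yields
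\begin{equation}
\|Gu\|^2+\Tr\{\sigma(I-G)\}=\tfrac12\left(\Tr\omega+\Tr\sigma-\|\omega-\sigma\|_1\right)\le\Tr\{\sqrt\omega\sqrt\sigma\}\le\gamma^2/4,
\end{equation}
which implies (c).
\end{proof}

\textbf{An overlap inequality.} The last lemma plays the role that weak monotonicity of entropy has in first-order converses. A related operator form of weak monotonicity appears in \cite{LKH23}.

\begin{lemma}\label{lem:overlap}
Let $U$, $U'$, $W$ be finite-dimensional, and let $L:B\to U\otimes W$ and $L':B'\to U'\otimes W$ be bounded operators. Suppose that $a\in B\otimes U'\otimes Y$ has marginal at most $\tau'$ on $U'$, and that $a'\in B'\otimes U\otimes Y$ has marginal at most $\tau$ on $U$. Then, in $U\otimes U'\otimes W\otimes Y$,
\begin{equation}
|\langle La,L'a'\rangle|^2\le\Tr\{LL^\dag(\tau\otimes I_W)\}\,\Tr\{L'L'^\dag(\tau'\otimes I_W)\}.
\end{equation}
\end{lemma}

\begin{proof}
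Expand in orthonormal bases, and group $L$ with $a'$ and $L'$ with $a$:
\begin{equation}
\langle La,L'a'\rangle=\sum_{b,b',w,y}\Big(\sum_u\overline{L_{uw,b}}\,a'_{b'uy}\Big)\overline{\Big(\sum_{u'}\overline{L'_{u'w,b'}}\,a_{bu'y}\Big)} .
\end{equation}
Let $\ell_{wb}\in U$ have coordinates $L_{uw,b}$. The squared moduli of the first factor sum to at most $\sum_{w,b}\langle\ell_{wb},\tau\ell_{wb}\rangle=\Tr\{LL^\dag(\tau\otimes I_W)\}$. The second factor is handled in the same way, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Private communication with arbitrary light}\label{sec:light}

\subsection{Definition of the private capacity with a photon budget}

A code for $n$ modes consists of input states $\rho^1,\ldots,\rho^M$ and a decoding POVM $\{\Lambda^m_B\}$. Let $\rho^m_{BE}$ be the output of \eqref{eq:loss}, and let $\mathcal M_{B\to\hat M}$ be the channel that measures the POVM and records the outcome. We use the privacy error of \cite{Wil17}: the code has error at most $\eps$ if, for some state $\sigma_E$,
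\begin{equation}
\frac1M\sum_{m=1}^M\frac12\left\|\mathcal M_{B\to\hat M}(\rho^m_{BE})-\proj m_{\hat M}\otimes\sigma_E\right\|_1\le\eps .
\label{eq:privacy}
\end{equation}
It is an $(n,N,M,\eps)$ code if, in addition, every $\rho^m$ is supported on $\bigoplus_{l\le N}\HH_l$. The inputs may be mixed, entangled across modes, and in superpositions of photon numbers. We let $M^*(n,N,\eps)$ be the supremum of $M$ over such codes.

We also use the decoding error and the leakage,
\begin{equation}
\eps_B\equiv1-\frac1M\sum_m\Tr\{\Lambda^m_B\rho^m_B\},\qquad
\eps_E\equiv\frac1M\sum_m\frac12\|\rho^m_E-\sigma_E\|_1 .
\end{equation}
The $m$th term of \eqref{eq:privacy} equals $\Tr(\sigma_E-\tau^m)_+$, where $\tau^m\equiv\Tr_B\{\Lambda^m_B\rho^m_{BE}\}\le\rho^m_E$. This has two consequences. The privacy error is at most $\eps_B+\eps_E$. Also, for any projectors $G^m$ on $E$, a code satisfying \eqref{eq:privacy} has
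\begin{equation}
1-\eps\le\frac1M\sum_m\Big[\Tr\{(\Lambda^m_B\otimes G^m)\rho^m_{BE}\}+\Tr\{\sigma_E(I-G^m)\}\Big].
\label{eq:test}
\end{equation}

Both of our one-shot bounds involve the function
\begin{equation}
F_l(k)\equiv\log_2\frac{d_k}{d_{l-k}},\qquad0\le k\le l,
\end{equation}
which is nondecreasing in $k$.

\subsection{Lower bound on the private capacity}

\begin{proposition}\label{prop:direct}
Let $0\le k\le l\le N$ and $\gamma\in(0,1)$. If $\eps\ge\Pr\{K_l<k\}+\gamma$, then
\begin{equation}
\log_2M^*(n,N,\eps)\ge F_l(k)-3\log_2(2/\gamma).
\end{equation}
\end{proposition}

\begin{proof}
Assume that the right-hand side is positive, and put $j\equiv l-k$. We first code for the pure-state cq wiretap channel $x\to x^{\otimes k}\otimes x^{\otimes j}$. Up to constants this step is an instance of the bound in \cite{Wil17}, but it is quick to do directly. Let $J\equiv\lceil d_j/\gamma^2\rceil$ and $M\equiv\lfloor\gamma d_k/(2J)\rfloor\ge\gamma^3d_k/(8d_j)$. Assign $J$ independent Haar-random unit vectors to each message, and let Alice send one of them at random. By Lemma~\ref{lem:random}, with $\sigma=P_j/d_j$, the decoding error and the leakage each have mean at most $\gamma/2$. So some such code has privacy error at most $\gamma$.

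Over the pure-loss channel, Alice sends $x^{\otimes l}$ in place of $x$. Bob counts his photons. If he finds $k'\ge k$, he keeps $k$ of them and decodes. In this event Eve holds $x^{\otimes(l-k')}$, which is a partial trace of $x^{\otimes j}$. The conditional privacy error is therefore at most $\gamma$, with reference state $P_{l-k'}/d_{l-k'}$. Take $\sigma_E$ to be the mixture of the states $P_{l-k'}/d_{l-k'}$, $0\le k'\le l$, with weights $b_l(k')$. Convexity of the trace norm then bounds the privacy error by $\gamma+\Pr\{K_l<k\}$.
\end{proof}

\subsection{Upper bound on the private capacity}

The main result of this section converts any code into a family of vectors indexed by sets of photons.

\begin{proposition}\label{prop:converse}
Suppose that an $(n,N,M,\eps)$ code exists. Let $\gamma\in(0,1)$ and $\Theta\equiv(N+1)^2/(\gamma^5M)$. Then there are an integer $l\le N$, a unit vector $\chi$, and vectors $u_S$ of norm at most one, indexed by $S\subseteq[l]$, with the following properties. The number $\langle\chi,u_S\rangle$ depends only on $|S|$, and with $\alpha_{|S|}\equiv|\langle\chi,u_S\rangle|^2$,
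\begin{align}
1-\eps-3\gamma&\le\sum_{k=0}^lb_l(k)\,\alpha_k,\label{eq:success}\\
|\langle u_S,u_{S'}\rangle|&\le\Theta\sqrt{\frac{d_{|S|}\,d_{|S'|}}{d_{|S\setminus S'|}\,d_{|S'\setminus S|}}}\qquad\text{for all }S,S'\subseteq[l].\label{eq:overlaps}
\end{align}
\end{proposition}

\begin{proof}
Purify each input with a system $R$, and let $\psi_m\in B\otimes E\otimes R$ be the output. Apply Lemma~\ref{lem:hidden} to $\sigma_E$ and $\phi_m\equiv(\Lambda^m)^{1/2}\psi_m$, with $F=B\otimes R$. Call the results $w_m$ and $G^m$, and put $v_m\equiv(\Lambda^m)^{1/2}w_m$. Both $\|G^m\phi_m\|$ and $\|w_m\|$ are at most one, so part (c) gives $\|G^m\phi_m\|^2\le\|w_m\|^2+\gamma$. By \eqref{eq:test} and part (b),
\begin{equation}
1-\eps-2\gamma\le\frac1M\sum_m\|w_m\|^2\le\frac1M\sum_m\left[2\re\langle\phi_m,w_m\rangle-\|w_m\|^2\right]\le2\re\langle\psi,v\rangle-\|v\|^2 ,
\label{eq:witness}
\end{equation}
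where $\psi\equiv M^{-1/2}\sum_m\psi_m\otimes|m\rangle$ and $v\equiv M^{-1/2}\sum_mv_m\otimes|m\rangle$.

The right-hand side of \eqref{eq:witness} is a sum over the sectors in which Bob has $k$ photons and Eve has $j$. Denote components in these sectors by a superscript $k,j$. By \eqref{eq:loss},
\begin{equation}
\psi^{k,l-k}=\sqrt{\pi_l\,b_l(k)}\ \chi_l ,
\end{equation}
where $\pi_l$ is the probability that the input has $l$ photons. Here $\chi_l$ is a unit vector, symmetric in its $l$ photons, that does not depend on $k$. Apply \eqref{eq:normalize} in each sector with $\beta\equiv\gamma/(N+1)^2$. Sectors with $k+j>N$ contribute at most zero, and there are at most $(N+1)^2$ others. Hence
\begin{equation}
1-\eps-3\gamma\le\sum_{l\le N}\pi_l\sum_kb_l(k)\,\big|\big\langle\chi_l,\widetilde{v^{k,l-k}}\big\rangle\big|^2 .
\end{equation}
Fix an $l$ with $\pi_l>0$ for which the inner sum is largest, and put $\chi\equiv\chi_l$. For $|S|=k$, let $u_S$ be the vector $\widetilde{v^{k,l-k}}$, with Bob's photons placed in the factors $S$ of $(\mathbb C^n)^{\otimes l}$ and Eve's in the remaining factors. Since $\chi$ is symmetric, $\langle\chi,u_S\rangle$ depends only on $k$, and \eqref{eq:success} follows.

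To prove \eqref{eq:overlaps}, let $|S|=k$ and $|S'|=k'$. Write $v_{m,S}$ for $v_m^{k,l-k}$ arranged in the same way as $u_S$. We apply Lemma~\ref{lem:overlap} with $U$, $U'$ and $W$ the factors in $S\setminus S'$, $S'\setminus S$ and $S\cap S'$. The system $Y$ consists of the remaining factors and $R$. Take
\begin{equation}
L_m=\Pi_k(\Lambda^m)^{1/2},\quad a_m=\Pi^E_{l-k}w_m,\qquad L'_m=\Pi_{k'}(\Lambda^m)^{1/2},\quad a'_m=\Pi^E_{l-k'}w_m,
\end{equation}
so that $v_{m,S}=L_ma_m$ and $v_{m,S'}=L'_ma'_m$. In $a'_m$, the factors $U$ belong to Eve. By Lemma~\ref{lem:hidden}(a), their marginal is at most $\tau$, the corresponding partial trace of $\gamma^{-4}\Pi_{l-k'}\sigma_E\Pi_{l-k'}$. This operator does not depend on $m$ and has trace at most $\gamma^{-4}$. Since $\sum_mL_mL_m^\dag\le P_k$, equation \eqref{eq:sym-trace} gives
\begin{equation}
\sum_m\Tr\{L_mL_m^\dag(\tau\otimes I_W)\}\le\gamma^{-4}\frac{d_k}{d_{|S\setminus S'|}} .
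\end{equation}
The same bound holds with $S$ and $S'$ exchanged. Lemma~\ref{lem:overlap} and the Cauchy--Schwarz inequality in $m$ now give
\begin{equation}
|\langle u_S,u_{S'}\rangle|\le\frac1{\beta M}\sum_m|\langle v_{m,S},v_{m,S'}\rangle|\le\frac{\gamma^{-4}}{\beta M}\sqrt{\frac{d_k\,d_{k'}}{d_{|S\setminus S'|}\,d_{|S'\setminus S|}}},
\end{equation}
which is \eqref{eq:overlaps}.
\end{proof}

We use Proposition~\ref{prop:converse} in two ways. The first compares two photon counts $k$ and $k'$. Choose sets of these sizes that cover $[l]$ if $k+k'\ge l$, and that are disjoint otherwise. Then \eqref{eq:pair} and \eqref{eq:overlaps} give
\begin{equation}
\alpha_k+\alpha_{k'}\le1+\Theta\max\left\{1,\,2^{(F_l(k)+F_l(k'))/2}\right\}.
\label{eq:two-counts}
\end{equation}
For $k=k'$ this is a no-cloning bound of the kind behind \cite{MW14,Win16}, and it only limits $\alpha_k$ to about $1/2$. The freedom to take $k\ne k'$ is what makes the converse tight.

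The second averages over sets of one size. Let $\mathsf Q$ be a real symmetric matrix indexed by the $k$-subsets of $[l]$, with row sums one and all eigenvalues at least $-\lambda$, where $\lambda\ge0$. The part of $u_S$ orthogonal to $\chi$ has squared norm at most $1-\alpha_k$, and the part along $\chi$ is the same for all $S$. Therefore
\begin{equation}
\alpha_k-\lambda(1-\alpha_k)\le\binom lk^{-1}\sum_{S,S'}\mathsf Q(S,S')\,\langle u_S,u_{S'}\rangle .
\label{eq:average}
\end{equation}
This is Lov\'asz's eigenvalue argument \cite{Lov79}. For $k\ge l/2$, the basic example is the Kneser walk $\mathsf K$, which moves from $S$ to a uniformly random $k$-subset $S'$ with $S\cup S'=[l]$. Its eigenvalues are \cite{Lov79,GM16}
\begin{equation}
(-1)^a\prod_{i=0}^{a-1}\frac{l-k-i}{k-i},\qquad a=0,\ldots,l-k .
\label{eq:kneser}
\end{equation}
Another choice of $\mathsf Q$ gives the following lemma, which is proved in Appendix~\ref{app:poly}. We need it only for $\eps\ge1/2$.

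\begin{lemma}\label{lem:poly}
For each $\varrho\in(0,1)$ there is $c_\varrho>0$ such that the following holds in Proposition~\ref{prop:converse}. If $l\ge1$ and $l-k\le\varrho k$, then for every integer $D\ge1$,
\begin{equation}
\alpha_k\le2e^{-c_\varrho\sqrt D}+[n(l+1)]^D\,\Theta\,2^{F_l(k)} .
\end{equation}
\end{lemma}

\subsection{Second-order asymptotics}

\begin{theorem}\label{thm:second}
Fix $\eta\in(1/2,1)$, $\bar n>0$ and $\eps\in(0,1)$. As $n\to\infty$,
\begin{equation}
\log_2M^*(n,\lfloor n\bar n\rfloor,\eps)=nC(\bar n)+\sqrt{nV(\bar n)}\,\Phi^{-1}(\eps)+
\begin{cases}O(\log n),&\eps<1/2,\\ O(\log^3n),&\eps\ge1/2.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Put $N\equiv\lfloor n\bar n\rfloor$, $\gamma\equiv n^{-1/2}$ and $L_n(z)\equiv nC(\bar n)+z\sqrt{nV(\bar n)}$. Appendix~\ref{app:normal} provides constants $c,\delta>0$ such that, for all large $n$ and all real $z$,
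\begin{align}
\log_2d_l&\le nC(\bar n)/2&&\text{for }l\le\delta n,\label{eq:few}\\
\Pr\{F_l(K_l)\le L_n(z)+c\log_2n\}&\ge\Phi(z)-c\gamma&&\text{for }l\le N,\label{eq:clt-upper}\\
\Pr\{F_N(K_N)<L_n(z)-c\log_2n\}&\le\Phi(z)+c\gamma.\label{eq:clt-lower}
\end{align}

For the lower bound, take $z=\Phi^{-1}(\eps-(c+1)\gamma)$, and let $k$ be the least integer with $F_N(k)\ge L_n(z)-c\log_2n$. By \eqref{eq:clt-lower}, this integer exists and $\Pr\{K_N<k\}\le\eps-\gamma$. Proposition~\ref{prop:direct} gives $\log_2M^*\ge L_n(\Phi^{-1}(\eps))-O(\log n)$.

For the upper bound, apply Proposition~\ref{prop:converse} to any code, and set
\begin{equation}
\eps'\equiv\eps+5\gamma,\qquad L\equiv L_n\big(\Phi^{-1}(\eps'+c\gamma)\big)+c\log_2n=L_n(\Phi^{-1}(\eps))+O(\log n).
\end{equation}

Suppose first that $\eps<1/2$. Take $n$ so large that $\eps'+c\gamma<1/2$ and $L>0$. Let $k(t)$ be the least $k$ with $\Pr\{K_l\le k\}\ge t$. For $0<t<2\eps'$, \eqref{eq:clt-upper} gives
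\begin{equation}
F_l(k(t))\le L_n\big(\Phi^{-1}(t+c\gamma)\big)+c\log_2n .
\end{equation}
If $a,b>0$ and $a+b\le1$, then $\Phi^{-1}(a)+\Phi^{-1}(b)\le2\Phi^{-1}((a+b)/2)$. Indeed, the midpoint $z$ of $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$ is at most zero, and for such $z$ the function $\Phi(z+x)+\Phi(z-x)$ is smallest at $x=0$. It follows that
\begin{equation}
F_l(k(t))+F_l(k(2\eps'-t))\le2L\qquad\text{for }0<t<2\eps' .
\end{equation}
We pair the quantile $t$ with the quantile $2\eps'-t$. By \eqref{eq:success} and \eqref{eq:two-counts},
\begin{equation}
1-\eps-3\gamma\le\int_0^1\alpha_{k(t)}\,dt\le\eps'\left(1+\Theta2^L\right)+(1-2\eps')\le1-\eps-5\gamma+\Theta2^L .
\end{equation}
Thus $\Theta2^L\ge2\gamma$, which means that $\log_2M\le L+O(\log n)$.

Now let $\eps\in(0,1)$ be arbitrary. If $l\le\delta n$, then \eqref{eq:overlaps} with $S=S'$ gives $\alpha_k\le\Theta d_l$ for all $k$. So \eqref{eq:success} and \eqref{eq:few} give $\log_2M\le nC(\bar n)/2+O(\log n)$, which suffices. If $l>\delta n$, fix $\varrho$ with $(1-\eta)/\eta<\varrho<1$. The event $l-K_l>\varrho K_l$ has probability exponentially small in $n$. Also, $\Pr\{F_l(K_l)>L\}\le1-\eps'$ by \eqref{eq:clt-upper}. Outside these two events we use Lemma~\ref{lem:poly} with $D=\lceil(c_\varrho^{-1}\ln n)^2\rceil$. For large $n$ this gives
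\begin{equation}
1-\eps-3\gamma\le1-\eps'+\gamma+[n(N+1)]^D\,\Theta\,2^L ,
\end{equation}
and hence $\log_2M\le L+O(\log^3n)$.
\end{proof}

\begin{remark}
A constraint on the mean photon number alone would let Alice mix a brighter code with the vacuum, as observed for public communication in \cite{WW14}. This is why we use a photon budget. The budget need not be exact. If the average input has weight $\nu$ above $N$ photons, then those sectors add at most $\nu$ to the right-hand side of \eqref{eq:success}, by \eqref{eq:normalize}. So Theorem~\ref{thm:second} is unchanged if $\nu=O(n^{-1/2})$ is allowed.
\end{remark}

To compare with \eqref{eq:wilde}, let $\bar n\to0$. Both first-order coefficients are then asymptotic to $(2\eta-1)\bar n\log_2(1/\bar n)$. In units of $\sqrt{\bar n}\log_2(1/\bar n)$, the second-order coefficient in \eqref{eq:wilde} tends to $\sqrt\eta\,\Phi^{-1}(\eps_1)+\sqrt{1-\eta}\,\Phi^{-1}(\eps_2)$, while that in Theorem~\ref{thm:second} tends to $2\sqrt{\eta(1-\eta)}\,\Phi^{-1}(\eps)$. There is only one Gaussian term because, with a number state, Bob receives too few photons exactly when Eve receives too many.

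\subsection{A fixed number of photons in many modes}

\begin{theorem}\label{thm:katona}
Fix $\eta\in(1/2,1)$, integers $N,r\ge1$, and $\eps\in(0,1/2)$. Let $\eps_{N,r}$ be as in \eqref{eq:steps}. As $n\to\infty$,
\begin{align}
\eps>\eps_{N,r}\quad&\Longrightarrow\quad\log_2M^*(n,N,\eps)\ge r\log_2n-O(1),\\
\eps<\eps_{N,r}\quad&\Longrightarrow\quad\log_2M^*(n,N,\eps)\le(r-1)\log_2n+O(1).
\end{align}
\end{theorem}

Applying these implications with $r^*$ and $r^*+1$ gives \eqref{eq:staircase}. In particular, below the error $\eps_{N,1}$, the number of private bits stays bounded however many modes are used.

\medskip
\begin{proof}
For the first implication, take $l$ as in \eqref{eq:steps} and $k=(l+r)/2$. We have $k\le l$ because $\eps_{N,r}<1$, and $F_l(k)\ge r\log_2(n/N)$ by \eqref{eq:dims}. Now apply Proposition~\ref{prop:direct} with $\gamma=\eps-\eps_{N,r}$.

For the second, suppose that there is a sequence of $(n,N,M,\eps)$ codes with $M/n^{r-1}\to\infty$. We show that $\eps\ge\eps_{N,r}$. Apply Proposition~\ref{prop:converse}, letting $\gamma\to0$ so slowly that $\Theta n^{r-1}\to0$. Pass to a subsequence on which $l$ is constant and every $\alpha_k$ converges, and use $\alpha_k$ for the limits. Then $1-\eps\le\sum_kb_l(k)\alpha_k$. By \eqref{eq:dims} and \eqref{eq:overlaps},
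\begin{equation}
\langle u_S,u_{S'}\rangle\to0\qquad\text{whenever }|S\cap S'|<r .
\label{eq:orthogonal}
\end{equation}
If $l<r$, taking $S=S'$ shows that all $\alpha_k$ vanish, which is impossible. So $l\ge r$. Put $h\equiv(l+r-1)/2$, so that $l/2\le h<l$. From \eqref{eq:pair} and \eqref{eq:orthogonal},
\begin{equation}
\alpha_k+\alpha_{k'}\le1\qquad\text{whenever }k+k'\le2h .
\label{eq:levels}
\end{equation}
If $h$ is an integer, the Kneser walk on $h$-subsets connects sets that share exactly $r-1$ elements, and its least eigenvalue is $-(l-h)/h$. So \eqref{eq:average} gives
\begin{equation}
\alpha_h\le\frac{l-h}l\le\frac12 .
\label{eq:middle}
\end{equation}

Let $x$ range over the positive numbers for which $h-x$ is a nonnegative integer, and define
\begin{equation}
a_x\equiv\max_{k\le h-x}\alpha_k,\qquad \Delta_x\equiv b_l(h-x)-b_l(h+x),
\end{equation}
with $b_l=0$ outside $\{0,\ldots,l\}$. The sequence $a_x$ is nonincreasing. By \eqref{eq:levels}, $a_x\le1/2$, and $\alpha_{h+x}\le1-a_x$ when $h+x\le l$. Hence
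\begin{equation}
\sum_{k\ne h}b_l(k)\alpha_k\le\Pr\{K_l>h\}+\sum_xa_x\Delta_x .
\label{eq:paired-sum}
\end{equation}

We claim that once $\Delta_x$ is positive, it remains positive as $x$ grows. It is certainly positive for $x>l-h$. On $[0,l-h]$, extend $f(x)\equiv\ln[b_l(h+x)/b_l(h-x)]$ to real $x$ using the gamma function. Then $f(0)=0$. With $q(y)\equiv(\ln\Gamma)''(y+1)=\sum_{i\ge1}(y+i)^{-2}$, we have
\begin{equation}
f''(x)=\left[q(h-x)-q(h+x)\right]-\left[q(l-h-x)-q(l-h+x)\right]\le0,
\end{equation}
because $q$ is convex and $h\ge l-h$. A concave function that vanishes at zero stays negative once it is negative, which proves the claim.

Since $a_x$ is nonincreasing, there is thus an $a\in[0,1/2]$ with $(a_x-a)\Delta_x\le0$ for all $x$. The last sum in \eqref{eq:paired-sum} is then at most
\begin{equation}
a\sum_x\Delta_x=a\left(\Pr\{K_l<h\}-\Pr\{K_l>h\}\right).
\end{equation}
If the difference in parentheses were positive, \eqref{eq:middle} and \eqref{eq:paired-sum} would give $1-\eps\le1/2$, contrary to our assumption. Therefore
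\begin{equation}
1-\eps\le\Pr\{K_l>h\}+\frac{l-h}l\Pr\{K_l=h\}=1-\eps_{l,r}.
\end{equation}
The equality is immediate if $h$ is not an integer. If $h$ is an integer, both sides are the probability that at least $h$ of the first $l-1$ photons survive.

It remains to check that $\eps_{l,r}\ge\eps_{N,r}$. Let $i\ge r$ have the parity of $r$, and put $k=(i+r)/2$. Then
\begin{equation}
\eps_{i,r}-\eps_{i+2,r}=\eta^2b_i(k-1)-(1-\eta)^2b_i(k)\ge0,
\end{equation}
because $b_i(k)/b_i(k-1)=\frac{i-k+1}k\cdot\frac\eta{1-\eta}\le\frac\eta{1-\eta}$. Since $\eps_{i+1,r}=\eps_{i,r}$, the proof is complete.
\end{proof}

\section{Private communication with coherent states}\label{sec:coherent}

\subsection{Definition of coherent-state codes}

A coherent-state code of energy $\mu>0$ assigns to each message a finitely supported distribution $p(x|m)$ on amplitude vectors $x\in\mathbb C^n$ with $\|x\|^2\le\mu$. Alice draws $x$ and sends the coherent state with that amplitude. It is a BPSK code if all coordinates are $\pm\sqrt{\mu/n}$, which is the scheme of \cite{Wil17} with $\bar n=\mu/n$. Write $x=\|x\|\hat x$ with $\hat x$ a unit vector. Bob and Eve receive the product of
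\begin{equation}
\psi_x=\sum_k\sqrt{p_k}\,\hat x^{\otimes k}\qquad\text{and}\qquad\varphi_x=\sum_j\sqrt{q_j}\,\hat x^{\otimes j},
\end{equation}
where $(p_k)$ and $(q_j)$ are the Poisson laws with means $\eta\|x\|^2$ and $(1-\eta)\|x\|^2$.

Let $K_B$ and $K_E$ be Poisson with means $\eta\mu$ and $(1-\eta)\mu$. For an integer $r\ge1$, let $\mathcal R_r$ be the set of pairs $(\delta_B,\delta_E)$ such that
\begin{equation}
\delta_B\ge\Pr\{K_B<T+r\},\qquad\delta_E\ge\Pr\{K_E>T\}
\label{eq:region}
\end{equation}
for some random $T\in\{0,1,\ldots,\infty\}$ independent of $K_B$ and $K_E$. This set is convex. It is closed because the laws of $T$ form a compact set on which both probabilities are continuous. Define also
\begin{equation}
e_r\equiv\inf_{t\in\{0,1,\ldots\}}\big[\Pr\{K_B<t+r\}+\Pr\{K_E>t\}\big].
\end{equation}

\begin{theorem}\label{thm:coherent}
Fix $\eta\in(1/2,1)$, $\mu>0$, an integer $r\ge1$, and $\delta_B,\delta_E,\eps\in(0,1)$. Consider coherent-state codes of energy $\mu$ as $n\to\infty$.

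(a) If $(\delta_B,\delta_E)$ is interior to $\mathcal R_r$, then there are BPSK codes with $\eps_B\le\delta_B$, $\eps_E\le\delta_E$ and $\log_2M\ge r\log_2n-O(1)$. If $(\delta_B,\delta_E)\notin\mathcal R_r$, then all coherent-state codes with these errors have $\log_2M\le(r-1)\log_2n+O(1)$.

(b) If $\eps>e_r$, then there are BPSK codes with privacy error at most $\eps$ and $\log_2M\ge r\log_2n-O(1)$. If $\eps<e_r-e_r^2/4$, then all coherent-state codes with this privacy error have $\log_2M\le(r-1)\log_2n+O(1)$.
\end{theorem}

\subsection{Lower bound from BPSK}

Fix a bounded threshold $T\le t_0$ and $\gamma\in(0,1)$. We construct codes whose errors exceed the right-hand sides of \eqref{eq:region} by at most $2\gamma$. This proves the first half of (a), since replacing any $T$ by $\min\{T,t_0\}$ increases those right-hand sides by at most $\Pr\{K_E>t_0\}$. It also proves the first half of (b), since the privacy error is at most $\eps_B+\eps_E$.

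Let $J_t\equiv\lceil(n+1)^t/\gamma^2\rceil$ and $M\equiv\lfloor\kappa n^r\rfloor$, where $\kappa>0$ is a small constant. Draw a list of $J_{t_0}$ independent uniform BPSK words for each message. Alice samples $T$ and sends a word chosen uniformly from the first $J_T$ on the list for her message.

Bob counts his photons. If he finds $k\ge r$, he sets $t=\min\{k-r,t_0\}$ and keeps $t+r$ photons. He then applies the square-root measurement for the states $\hat x^{\otimes(t+r)}$, where $x$ runs over the first $J_t$ words of every list. If $k\ge T+r$, the transmitted word is among these. The even moments of a sum of random signs are bounded by Gaussian moments, so independent words satisfy $\EE|\langle\hat x,\hat y\rangle|^{2i}\le(2i-1)!!\,n^{-i}$. By Lemma~\ref{lem:random}(a), the expected error in this event is at most
\begin{equation}
MJ_t\,(2t+2r-1)!!\,n^{-t-r}\le\gamma,
\end{equation}
provided that $\kappa$ is small enough in terms of $\gamma$, $t_0$ and $r$.

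For secrecy, let $\sigma_E$ be the average of $\proj{\varphi_x}$ over all BPSK words. Let $X$ be the difference between Eve's state, given $m$ and $T=t$, and $\sigma_E$. Let $\Pi\equiv\sum_{j\le t}\Pi_j$, which has rank $\binom{n+t}t\le(n+1)^t$. Then
\begin{equation}
\tfrac12\|X\|_1\le\|\Pi X\|_1+\tfrac12\|(I-\Pi)X(I-\Pi)\|_1\le\|\Pi X\|_1+\Pr\{K_E>t\},
\end{equation}
and $\EE\|\Pi X\|_1\le\gamma$ by Lemma~\ref{lem:random}(b).

After averaging over $T$ and $m$, each error is at most its value in \eqref{eq:region} plus a nonnegative random variable of mean at most $\gamma$. For some choice of lists these two variables sum to at most $2\gamma$, as required.

\subsection{Upper bound for all coherent-state codes}

We show that each codeword behaves as if it had a random threshold of its own. The constraint between a count for Bob and a count for Eve is a quantum analogue of the testing converse of \cite{HTW14}.

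Consider a sequence of codes with $M/n^{r-1}\to\infty$, and let $\sigma_E$ be the reference state for the error criterion in question. Fix $\gamma\in(0,1)$ and an integer $L$ with $\Pr\{K_B>L\}\le\gamma$, and put $\beta\equiv\gamma/(L+1)$. Expectations below are over a uniform $m$ and $x\sim p(\cdot|m)$.

Apply Lemma~\ref{lem:hidden} to $\sum_x\sqrt{p(x|m)}\,\varphi_x\otimes|x\rangle$, where $x$ runs over the support of $p(\cdot|m)$. Write the resulting vector as $\sum_x\sqrt{p(x|m)}\,w_{m,x}\otimes|x\rangle$, and call the projector $G^m$. Then
\begin{equation}
\sum_xp(x|m)\proj{w_{m,x}}\le\gamma^{-4}\sigma_E,\qquad\|w_{m,x}\|^2\le\re\langle\varphi_x,w_{m,x}\rangle,
\label{eq:w-props}
\end{equation}
and $\EE\|G^m(\varphi_x-w_{m,x})\|\le\gamma/2$. Define $s\equiv\langle\psi_x,\Lambda^m\psi_x\rangle$ and $s'\equiv\|w_{m,x}\|^2$, both in $[0,1]$. We have $\|G^m\varphi_x\|^2\le s'+2\|G^m(\varphi_x-w_{m,x})\|$. Using $G^m$ as a test for the leakage, and also in \eqref{eq:test}, we get
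\begin{equation}
1-\eps_B=\EE s,\qquad1-\eps_E\le\EE s'+2\gamma,\qquad1-\eps\le\EE[ss']+2\gamma .
\label{eq:three-errors}
\end{equation}

For a given pair $(m,x)$, put $v_k\equiv\Pi_k\Lambda^m\psi_x$ and $w_j\equiv\Pi_jw_{m,x}$, and set
\begin{equation}
\alpha_k\equiv|\langle\hat x^{\otimes k},\widetilde{v_k}\rangle|^2,\qquad\alpha'_j\equiv|\langle\hat x^{\otimes j},\widetilde{w_j}\rangle|^2 .
\end{equation}
Since $(\Lambda^m)^2\le\Lambda^m$, we have $s\le2\re\langle\psi_x,\Lambda^m\psi_x\rangle-\|\Lambda^m\psi_x\|^2$. By \eqref{eq:w-props}, $s'\le2\re\langle\varphi_x,w_{m,x}\rangle-\|w_{m,x}\|^2$. Applying \eqref{eq:normalize} in each sector gives
\begin{equation}
s\le\sum_{k\le L}p_k\alpha_k+2\gamma,\qquad s'\le\sum_{j\le L}q_j\alpha'_j+2\gamma .
\label{eq:profiles}
\end{equation}

To compare the two sequences, define contractions $Z_{kj}:\HH_j\to\HH_k$ as follows. For $k\ge j$, let $Z_{kj}w\equiv P_k(w\otimes\hat x^{\otimes(k-j)})$. For $k<j$, let $Z_{kj}\equiv Z_{jk}^\dag$. In both cases $Z_{kj}^\dag\hat x^{\otimes k}=\hat x^{\otimes j}$. So \eqref{eq:pair}, applied to $\widetilde{v_k}$ and $Z_{kj}\widetilde{w_j}$, gives
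\begin{equation}
\alpha_k+\alpha'_j\le1+\beta^{-1}|\langle v_k,Z_{kj}w_j\rangle| .
\label{eq:cross}
\end{equation}
The operator $\proj{Z_{kj}w_j}$ is at most $P_k(\proj{w_j}\otimes I)P_k$ when $k\ge j$, and at most $\Tr_{j-k}\proj{w_j}$ when $k<j$. Suppose that $k<j+r$. By \eqref{eq:w-props}, \eqref{eq:sym-trace} and \eqref{eq:dims}, its average over $x$ is bounded by an operator that does not depend on $m$ and has trace at most $\gamma^{-4}n^{r-1}$. Since $\sum_m\Lambda^m\le I$,
\begin{equation}
\EE|\langle v_k,Z_{kj}w_j\rangle|^2\le\EE\langle Z_{kj}w_j,\Lambda^mZ_{kj}w_j\rangle\le\gamma^{-4}n^{r-1}/M .
\end{equation}
Similarly, $\EE|\langle v_k,\hat x^{\otimes k}\rangle|^2\le d_k/M\le n^{r-1}/M$ for $k<r$. With \eqref{eq:cross}, these bounds give a random variable $\zeta\ge0$, with $\EE\zeta\to0$ along the sequence, such that for all $k,j\le L$,
\begin{equation}
\alpha_k+\alpha'_j\le1+\zeta\quad\text{if }k<j+r,\qquad\alpha_k\le\zeta\quad\text{if }k<r .
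\label{eq:exclusive}
\end{equation}

Now define $T_0\in\{0,\ldots,L\}$ by $\Pr\{T_0\ge j\}=\max_{j\le i\le L}\alpha'_i$ for $1\le j\le L$. Then $\alpha'_j\le\Pr\{j\le T_0\}$, and \eqref{eq:exclusive} gives $\alpha_k\le\Pr\{k\ge T_0+r\}+\zeta$. Let $K'_B$ and $K'_E$ have laws $(p_k)$ and $(q_j)$, and be independent of $T_0$. Then \eqref{eq:profiles} becomes
\begin{equation}
s\le\Pr\{K'_B\ge T_0+r\}+2\gamma+\zeta,\qquad s'\le\Pr\{K'_E\le T_0\}+2\gamma .
\end{equation}

It remains to pass from the energy $\|x\|^2$ to $\mu$. Take independent trials with success probability $\|x\|^2/\mu$. We may realize $K'_B$ and $K'_E$ as the numbers of successes in the first $K_B$ and the first $K_E$ trials. Let $T$ be the supremum of those $i$ for which the first $i$ trials contain at most $T_0$ successes. Then $K'_E\le T_0$ is equivalent to $K_E\le T$, and $K'_B\ge T_0+r$ implies $K_B\ge T+r$. Thus each pair $(m,x)$ has a random threshold $T$ with
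\begin{equation}
s\le\Pr\{K_B\ge T+r\}+2\gamma+\zeta,\qquad s'\le\Pr\{K_E\le T\}+2\gamma .
\label{eq:threshold}
\end{equation}

Average \eqref{eq:threshold} over $(m,x)$ and use \eqref{eq:three-errors}. If the codes have $\eps_B\le\delta_B$ and $\eps_E\le\delta_E$, then $(\delta_B+2\gamma+\EE\zeta,\ \delta_E+4\gamma)\in\mathcal R_r$. Passing to the limit and then letting $\gamma\to0$ gives $(\delta_B,\delta_E)\in\mathcal R_r$. This completes the proof of (a).

For (b), the two probabilities in \eqref{eq:threshold} sum to at most $2-e_r$, so their product is at most $(1-e_r/2)^2$. Hence $1-\eps\le(1-e_r/2)^2+6\gamma+\EE\zeta$. The same limits give $\eps\ge e_r-e_r^2/4$, and Theorem~\ref{thm:coherent} is proved.

\subsection{Example: Number states against laser light}

Take $\eta=0.9$ and seven photons per codeword, meaning $N=7$ for arbitrary light and $\mu=7$ for coherent states. Theorems~\ref{thm:katona} and~\ref{thm:coherent} give the following privacy errors at which $r\log_2n-O(1)$ bits become possible.

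\begin{center}
\begin{tabular}{l|cccc}
&$r=1$&$r=2$&$r=3$&$r=4$\\\hline
arbitrary light (rounded)&0.0027&0.016&0.026&0.114\\
coherent states (interval)&0.082--0.084&0.154--0.161&0.261--0.282&0.362--0.403
\end{tabular}
\end{center}

For small errors the comparison has a closed form. Let $N_r(\eps)$ be the least photon budget, and $\mu_r(\eps)$ the infimum of coherent-state energies, that allow $r\log_2n-O(1)$ bits at privacy error $\eps$.

\begin{corollary}
Fix $\eta\in(1/2,1)$ and $r\ge1$. Put $y\equiv\frac12\ln\frac\eta{1-\eta}$ and $z\equiv(\sinh y)/y$. As $\eps\to0$,
\begin{equation}
N_r(\eps)\sim\frac{\ln(1/\eps)}{\ln\cosh y},\qquad\mu_r(\eps)\sim\frac{\ln(1/\eps)}\xi,\qquad\text{where }\xi\equiv\frac{\cosh y-z+z\ln z}{2\cosh y}.
\end{equation}
The limit of $\mu_r(\eps)/N_r(\eps)$ is greater than two, and it tends to infinity as $\eta\to1$.
\end{corollary}

\begin{proof}
By Cram\'er's theorem, $\eps_{N,r}$ decays in $N$ at the exponential rate $-\ln(2\sqrt{\eta(1-\eta)})=\ln\cosh y$. For $1-\eta<\tau<\eta$, the tails $\Pr\{K_B<\tau\mu+r\}$ and $\Pr\{K_E>\tau\mu\}$ decay in $\mu$ at the rates $\tau\ln(\tau/a)-\tau+a$, with $a=\eta$ and $a=1-\eta$ respectively. These rates agree at $\tau=z/(2\cosh y)$, where both equal $\xi$. One tail increases with the threshold and the other decreases, so $e_r=e^{-\xi\mu+o(\mu)}$. Moreover $\eps_{N,r}>0$ and $e_r\ge e^{-\eta\mu}$, so both costs diverge as $\eps\to0$. The asymptotic formulas now follow from Theorems~\ref{thm:katona} and~\ref{thm:coherent}(b).

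Finally, $1<z<\cosh y$, and $z\ln z-z$ is increasing for $z>1$. Replacing $z$ by $\cosh y$ gives $\xi<\frac12\ln\cosh y$. The bound $e_r\ge e^{-\eta\mu}$ gives $\xi\le1$, whereas $\ln\cosh y\to\infty$ as $\eta\to1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the second-order private coding rate of the pure-loss bosonic channel under a photon budget. We have also determined, for $\eps<1/2$ and away from the jumps, the number of private bits carried by a fixed number of photons, up to an additive constant. Number states attain both limits. At fixed energy, BPSK attains the best tradeoff between decoding error and leakage among coherent-state codes, so any further gain must come from a different source of light.

Several questions remain. We do not know whether Theorem~\ref{thm:katona} holds for $\eps\ge1/2$, or whether quantum codes can beat Katona's families there. We have not closed the interval of length $e_r^2/4$ in Theorem~\ref{thm:coherent}(b), nor found the third-order term in Theorem~\ref{thm:second}. It would also be interesting to treat thermal noise, for which the photons that Bob and Eve receive no longer partition the photons that Alice sent.

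\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

Signed averages and polynomial approximation are tools of the recent work on strong converses \cite{KBK26,Wil26b,BT26}, and the plan of fixing the number of lost particles is used for erasures in \cite{Wil26d}. Here we combine these ideas with \eqref{eq:overlaps}.

Put $j\equiv l-k$. The Johnson graph joins two $k$-subsets of $[l]$ if they differ by one exchange. Let $\mathsf H$ be its Laplacian divided by $l$. It shares its eigenspaces with $\mathsf K$, and on the eigenspace numbered $a$ in \eqref{eq:kneser} it has eigenvalue $h_a=a(l+1-a)/l$ \cite{GM16}. For $1\le a\le j$ we have $1\le h_a\le a$. The corresponding eigenvalue of $\mathsf K$ therefore has modulus at most $(j/k)^a\le\varrho^{h_a}$.

Let $T_D$ be the Chebyshev polynomial of degree $D$. Put $Y\equiv4D/\ln(1/\varrho)$ and
\begin{equation}
p(x)\equiv\frac{T_D(1+2(1-x)/Y)}{T_D(1+2/Y)} .
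\end{equation}
Then $p(0)=1$. The numerator has modulus at most one on $[1,Y+1]$. For $x>Y+1$, its modulus is at most $(4x/Y)^D\le e^{4Dx/Y}=\varrho^{-x}$. The denominator is at least $\frac12(1+2/\sqrt Y)^D\ge\frac12e^{c_\varrho\sqrt D}$, where $c_\varrho\equiv\ln(1+\sqrt{\ln(1/\varrho)})$. Hence $\mathsf Q\equiv\mathsf K\,p(\mathsf H)$ is symmetric, has row sums one, and has all eigenvalues at least $-2e^{-c_\varrho\sqrt D}$.

All roots $x_i$ of $p$ are at least one, and $p(\mathsf H)=\prod_{i=1}^D(I-\mathsf H/x_i)$. The absolute row sums of $\mathsf H$ equal $2jk/l\le l$, so those of $\mathsf Q$ are at most $(l+1)^D$. If $\mathsf Q(S,S')\ne0$, then $S'$ is reached from $S$ by one Kneser step and at most $D$ exchanges. So $|S\setminus S'|=|S'\setminus S|\ge j-D$, and \eqref{eq:dims} and \eqref{eq:overlaps} give $|\langle u_S,u_{S'}\rangle|\le n^D\,\Theta\,2^{F_l(k)}$. Substituting these estimates into \eqref{eq:average} proves the lemma.

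\section{Proof of the normal approximation}\label{app:normal}

We prove \eqref{eq:few}--\eqref{eq:clt-lower}. Stirling's formula gives $\log_2d_k=ng(k/n)+O(\log n)$, uniformly for $0\le k\le N$. Any $\delta\in(0,\bar n)$ with $g(\delta)<C(\bar n)/2$ therefore satisfies \eqref{eq:few}.

By monotonicity in $z$, and at the cost of enlarging $c$, it suffices to prove the other two bounds for $|z|\le\ln n$. For $l\le\delta n$, \eqref{eq:clt-upper} then follows from \eqref{eq:few}. So let $y\equiv l/n\in[\delta,\bar n]$. By Hoeffding's inequality, $|K_l-\eta l|\le\sqrt{l\ln n}$ except with probability $2/n^2$. On this event, Taylor's theorem and $g'(x)=\log_2(1+1/x)$ give
\begin{equation}
F_l(K_l)=nC(y)+\sqrt{nV(y)}\,\frac{K_l-\eta l}{\sqrt{l\eta(1-\eta)}}+O(\log n),
\end{equation}
uniformly in $y$. By the Berry--Esseen theorem, the distribution function of the standardized binomial is within $O(n^{-1/2})$ of $\Phi$. This proves both bounds with $nC(y)+z\sqrt{nV(y)}$ in place of $L_n(z)$.

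Since $xg'(x)$ is strictly increasing and $\eta>1/2$, we have $C'(y)=\eta g'(\eta y)-(1-\eta)g'((1-\eta)y)>0$. So for large $n$ and $|z|\le\ln n$, the function $y\mapsto nC(y)+z\sqrt{nV(y)}$ is increasing on $[\delta,\bar n]$. It is thus at most $L_n(z)$, which gives \eqref{eq:clt-upper}. At $y=N/n$ it differs from $L_n(z)$ by $O(1)$, which gives \eqref{eq:clt-lower}.

\end{document}
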